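# Second-Order Error Probability Bounds for Balanced Binary Relay Trees with Large Message Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary hypothesis testing on a balanced binary relay tree with $N$ identical, conditionally independent sensors. Each link carries one of $m$ symbols, and the fusion rules are arbitrary. The two sensor distributions are assumed to be distinct, with finite Kullback–Leibler divergences. For binary messages and likelihood-ratio fusion, the logarithm of the inverse error probability is known to grow like $\sqrt N$, that is, by a factor $\sqrt2$ per level. We prove that, for all sufficiently large $m$, the best factor per level is
$$2-\frac1m-\Theta(m^{-8/5}).$$
The converse covers randomized and node-dependent rules. Deterministic rules that depend only on the level attain the same order. We also give an explicit converse for every $m\ge3$.

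## I. Introduction

In decentralized detection, a fusion center chooses between two hypotheses using compressed reports from sensors [1], [2]. The cost of compression depends on the architecture. The error probability decays exponentially in the number of sensors in a parallel network, and also in trees of bounded height [4]. In a tandem the decay is sub-exponential [3].

The balanced binary relay tree lies between these cases. Its $N=2^k$ sensors are the leaves, and every other node fuses two messages. For binary messages and unit-threshold likelihood-ratio tests, Gubner, Chong, and Scharf [5] proved that both error probabilities tend to zero. Zhang, Pezeshki, Moran, Howard, and Chong [6] then showed that their sum $P_N$ satisfies $\log P_N^{-1}=\Theta(\sqrt N)$. Other level-dependent binary rules are studied in [9].

Larger alphabets give faster decay. With $m\ge3$ symbols and sufficiently reliable sensors, Kanoria and Montanari [7] obtained a growth factor $2-2/m$ per level for $\log P_N^{-1}$. Their converse for these alphabets requires one rule at all relays, together with irreducibility assumptions, and in general gives the factor $2-e^{-O(m)}$. They asked how the optimal exponent behaves for large $m$ and what node-dependent rules can achieve. Another scheme for non-binary alphabets appears in [8].

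We keep the tree of [6] and optimize over all rules with $m$ symbols. Our main result (Theorems 2 and 3) is that there are absolute constants $c_1,c_2>0$ such that, for every sufficiently large $m$ and all sensors as in the abstract,
$$
\Omega\Big(\big(2-\tfrac1m-c_1m^{-8/5}\big)^k\Big)\le \log P_N^{-1}\le O\Big(\big(2-\tfrac1m-c_2m^{-8/5}\big)^k\Big).
$$

We describe a message by a staircase of log-probabilities and follow the area under it. For binary messages this area is essentially the product of the two error exponents. That product is used in [7], and it is analogous to the length–width product of Moore and Shannon [10].

Informally, the second-order term arises as follows. Efficient fusion forces the steps of the staircase to be evenly spaced, and their spacing then doubles at each level. The staircase itself grows by slightly less than a factor $2$. Hence symbols gradually fall out of use, and the spacing must occasionally be reset at a cost.

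Section II formulates the problem. Section III describes how the staircases evolve. Section IV proves the error probability bounds, Section V states the resulting rates, and Section VI concludes. Two technical proofs are in the appendices.

## II. Problem Formulation

Under hypothesis $H_i$, $i\in\{0,1\}$, the $N=2^k$ leaves observe independent samples from a distribution $\mu_i$. We assume throughout that
$$\mu_0\ne\mu_1,\qquad D(\mu_0\|\mu_1)<\infty,\qquad D(\mu_1\|\mu_0)<\infty .$$
This includes binary sensors with error probabilities $\alpha_0,\beta_0>0$ and $\alpha_0+\beta_0<1$.

Each node other than the root sends its parent one of $m$ symbols. A leaf bases this message on its sample, and a relay bases it on the two messages it receives. The root makes a binary decision. The rules may depend on the node and on $N$, and may use independent private randomness.

Let $P_N$ be the infimum, over all such strategies, of the sum of the Type I and Type II error probabilities at the root. We ask:

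- By what factor can $\log P_N^{-1}$ grow per level?
- How does this factor approach the centralized value $2$ as $m$ increases?

Logarithms are binary, $\mathbb P_i$ denotes probability under $H_i$, and $z_+=\max\{z,0\}$. In bounds on $P_N$, the constants implied by $O$ and $\Omega$ may depend on $m,\mu_0,\mu_1$, but not on $k$.

## III. Evolution of Error Profiles

A *profile* is a nonincreasing, right-continuous step function $f:[0,\infty)\to[0,\infty)$ that has finitely many jumps and eventually vanishes. Its area is $|f|=\int f$. An *$n$-profile* has at most $n$ jumps.

For an $n$-profile $h$, write $h=y_j$ on the *step* $[x_{j-1},x_j)$, where $x_0=0$. The step has *width* $u_j=x_j-x_{j-1}$ and *drop* $v_j=y_j-y_{j+1}$. We append steps of zero width and drop so that $j$ ranges over $1,\dots,n$. The *corners* of $h$ are the coordinatewise minimal points of its epigraph. There are at most $n+1$ of them.

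We write $h\preceq(f,g)$ if
$$
2h\Big(\frac{p+q}2\Big)\le f(p)+g(q)\qquad\text{for all }p,q\ge0. \tag{1}
$$
Equivalently, the epigraph of $h$ contains every midpoint of a point in the epigraph of $f$ and a point in that of $g$. The relation is therefore preserved by rescaling either axis, and by *transposition*, which exchanges the axes. An *$n$-tree* is a balanced binary tree labeled by $n$-profiles, in which (1) holds between each parent and its children.

The first two propositions reduce the detection problem to a problem about profiles.

*Proposition 1:* Let $n\ge m-1$, $T\ge1$, and $\theta>2^{-T}$ be fixed. Suppose that in every $n$-tree of height $T$, the area at the root is at most $\theta$ times the largest area at a leaf. Then
$$\log P_N^{-1}=O\big((2\theta^{1/(2T)})^k\big).$$

*Proof:* Fix a strategy. For each symbol $y$ that a node sends with positive probability, put
$$a(y)=\Big(\log\frac1{m\mathbb P_0(y)}\Big)_+,\qquad b(y)=\Big(\log\frac1{m\mathbb P_1(y)}\Big)_+ .$$
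Some symbol has $a=0$, and some symbol has $b=0$. Hence $\phi(x)=\min\{b(y):a(y)\le x\}$ is an $(m-1)$-profile.

If the node is at level $i$ and $a(y)=0$, data processing gives
$$\tfrac1m\log\tfrac1{\mathbb P_1(y)}-1\le2^iD(\mu_0\|\mu_1).$$
Thus $\phi(0)=O(2^i)$. In the same way, the support of $\phi$ has length $O(2^i)$.

For every pair of input symbols, some output has conditional probability at least $1/m$. With $c=2\log m$, the profiles of a parent and its children therefore satisfy
$$\phi(p+q+c)\le\phi'(p)+\phi''(q)+c.$$
In a subtree spanning $T$ consecutive fusion levels, label each node of relative height $t$ by
$$2^{-t}\big(\phi(2^tx+c_t)-c_t\big)_+,\qquad c_t=(2^t-1)c .$$
These labels form an $n$-tree.

Let $A_i$ be the largest value of $|\phi|$ at level $i$. The shifts remove two strips of thickness $c_T$ from the top profile, so
$$A_{i+T}\le4^T\theta A_i+O(2^i).$$
Since $4^T\theta>2^T$, we get $A_k=O((4\theta^{1/T})^k)$, uniformly over strategies.

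A nonconstant decision at the root with error probabilities $\alpha,\beta$ has
$$|\phi|\ge\Big(\log\frac1{m\alpha}\Big)_+\Big(\log\frac1{m\beta}\Big)_+ .$$
Hence $\log(\alpha+\beta)^{-1}\le\log m+\sqrt{A_k}$. This bound also holds for a constant decision. ∎

*Proposition 2:* Let $f_0\ne0,f_1,\dots,f_T$ be $(m-1)$-profiles with $f_{t+1}\preceq(f_t,f_t)$. Suppose that $f_T(x)\ge\gamma f_0(x/\gamma)$ for all $x$, where $\gamma>2^{-T}$. Then deterministic rules that depend only on the level achieve
$$\log P_N^{-1}=\Omega\big((2\gamma^{1/T})^k\big).$$

*Proof:* We may lower $f_T$ to $\gamma f_0(\cdot/\gamma)$. Use the corners of $f_t$ as symbols. A node that receives two corners of $f_t$ sends a corner of $f_{t+1}$ lying coordinatewise below their midpoint.

Identify the corners of $f_T$ with the corners $y=(a(y),b(y))$ of $f_0$, and put $\Gamma=2^T\gamma>1$. If a block of $T$ levels maps the inputs $y_1,\dots,y_{2^T}$ to $y$, then
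$$\sum_i a(y_i)\ge\Gamma a(y),\qquad \sum_i b(y_i)\ge\Gamma b(y).$$

We now use a union-bound induction as in [7]. Suppose the inputs satisfy
$$\mathbb P_0(y)\le2^{-wa(y)},\qquad \mathbb P_1(y)\le2^{-wb(y)}\qquad\text{for all }y.$$
There are at most $m^{2^T}$ input tuples. So the output satisfies the same bounds with $\Gamma w-C$ in place of $w$, where $C$ does not depend on $w$. If initially $w>C/(\Gamma-1)$, then $w=\Omega(\Gamma^i)$ after $i$ blocks.

To start the induction, quantize the samples to bits with $\alpha_0+\beta_0<1$. By [5], repeated unit-threshold likelihood-ratio fusion drives both error probabilities to zero. After a fixed number of levels, encode the decisions $H_0$ and $H_1$ by the corners with $a=0$ and $b=0$, respectively. This gives any desired initial $w$.

Above the last complete block, each node forwards the message of one child. The root decides $H_0$ exactly when $a(y)=0$. Both error probabilities are then $2^{-\Omega(\Gamma^{k/T})}$. ∎

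We next compute the area lost in one fusion. Let $n$ be odd, let $h\preceq(f,g)$ be an $n$-profile, and put
$$\rho=\frac n{n+1},\qquad F=\frac{f+g}2\ge h,\qquad \Sigma=\rho|F|-|h| .$$
We call $\Sigma$ the *slack* of the triple $(f,g,h)$. For a step of positive width, define
$$\Delta_j(z)=f(z)+g(2x_j-z)-2y_j,\qquad 0\le z\le2x_j .$$
By (1), $\Delta_j(z)\ge0$ whenever $z>0$ is not a jump of $f$.

Let $\epsilon\in\{\pm1\}^n$ be uniform subject to $\sum_i\epsilon_i=1$, and put $W=\sum_i(1+\epsilon_i)u_i$. Let $\xi$ be independent and uniform on $[-1,1]$. Finally, let $X_j$ have the law of
$$x_j+\sum_{i<j}\epsilon_iu_i+u_j\xi$$
conditioned on $\epsilon_j=1$.

*Proposition 3:* We have
$$
\Sigma=\frac12\sum_ju_j\,\mathbb E\Delta_j(X_j)+\rho\,\mathbb E\int_W^\infty F. \tag{2}
$$
In particular, $|h|\le\rho|F|$.

*Proof:* For fixed signs, the expression defining $X_j$ is uniform on the interval of length $2u_j$ that starts at $\sum_{i<j}(1+\epsilon_i)u_i$. The intervals with $\epsilon_j=1$ tile $[0,W]$. Since $\mathbb P(\epsilon_j=1)=1/(2\rho)$,
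$$\rho\,\mathbb E\int_0^Wf=\sum_ju_j\,\mathbb Ef(X_j),$$
and the same holds for $g$.

Given $\epsilon_j=1$, the other signs sum to zero, so their law is invariant under negation. Hence $X_j$ and $2x_j-X_j$ have the same law. Average the identities for $f$ and $g$, and subtract $|h|=\sum_j u_jy_j$. ∎

A triple can be cut at any point $(x,y)$ with $x>0$ and $F(x)\le y\le F(x-)$. Choose $y_f\in[f(x),f(x-)]$ and $y_g\in[g(x),g(x-)]$ with average $y$. The *upper triple* is
$$\big((f-y_f)_+,\ (g-y_g)_+,\ (h-y)_+\big).$$
It satisfies (1), and its first two members have average $(F-y)_+$. Put
$$A_1=\int(F-y)_+,\qquad A_2=\int_x^\infty F,$$
so that $|F|=A_1+A_2+xy$.

*Proposition 4:* The upper triple has slack at most $\Sigma+(A_2+xy)/(n+1)$. Moreover,
$$
2\sqrt{A_1A_2}-xy\le(n+4)\Sigma+\frac{3|F|}{n+1}. \tag{3}
$$

*Proof:* Let $G_1=A_1-|(h-y)_+|$ and $G_2=\int_x^\infty(F-h)$. Since $G_1\le\int_0^x(F-h)$,
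$$G_1+G_2\le|F|-|h|=\Sigma+\frac{|F|}{n+1}.$$
The slack of the upper triple is $G_1-A_1/(n+1)$, which gives the first claim.

Let $(h-y)_+$ and $h(x+\cdot)$ have $n_1$ and $n_2$ jumps, so that $n_1+n_2\le n$. Apply Proposition 3 to the upper triple and to the triple shifted by $x$, rounding $n_i$ up to an odd number. This gives $G_i\ge A_i/(n_i+2)$. By the Cauchy–Schwarz inequality,
$$G_1+G_2\ge\frac{(\sqrt{A_1}+\sqrt{A_2})^2}{n+4},$$
and (3) follows. ∎

## IV. Error Probability Bounds

Propositions 1 and 3, with $T=1$ and $\theta=\rho$, give an explicit bound.

**Theorem 1.** *Let $m\ge3$, and let $\bar m$ be the smallest even integer that is at least $m$. Then*
$$\log P_N^{-1}=O\Big(\big(2\sqrt{1-1/\bar m}\,\big)^k\Big).$$

This factor equals $2-1/m+O(m^{-2})$. We first construct rules that come within $O(m^{-8/5})$ of it. We then show that a loss of this order cannot be avoided.

### A. Lower bound on $\log P_N^{-1}$

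Consider the uniform staircase
$$S[K,a,u](x)=\big(K-au\lfloor x/u\rfloor\big)_+ .$$
It satisfies
$$
(K-ax)_+\le S[K,a,u](x)\le(K+au-ax)_+ . \tag{4}
$$
Since $\lfloor p/u\rfloor+\lfloor q/u\rfloor\le2\lfloor(p+q)/(2u)\rfloor+1$, we also have
$$
S[K-au/2,a,u]\preceq\big(S[K,a,u],S[K,a,u]\big). \tag{5}
$$

We use the maximum of two such staircases. The first keeps a fixed spacing for a long period. The second is slightly steeper and is on top only near $x=0$. It lends symbols to the first early in the period and takes them back later.

*Proposition 5:* For every sufficiently large $n$, there are $T$, $\gamma$, and $n$-profiles $f_0\neq0,f_1,\dots,f_T$ such that $f_{t+1}\preceq(f_t,f_t)$, $f_T\ge\gamma f_0(\cdot/\gamma)$, and
$$\gamma^{1/T}=1-\frac1{2n}+O(n^{-8/5}).$$

*Proof:* Put $r=\lfloor n^{1/5}\rfloor$, $T=r^3$, and $a=1+r^{-2}$. Every profile will have the form
$$\max\big\{S[K,1,1],\ S[K+X/r^2,a,u]\big\},\qquad u=\frac1{1+\delta},$$
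with $K=n+O(r^3)$ and
$$
r^4/2\le X\le2r^4,\qquad|\delta|\le1/r. \tag{6}
$$
By (4), the second staircase is on top for $x\le X-r^2$, and the first is on top for $x\ge X+aur^2$. The number of jumps is therefore at most
$$
(X/u+ar^2)+(K-X+r^2+2)\le K+X\delta+3r^2. \tag{7}
$$

Applying (5) to both staircases gives an allowed fusion step
$$K\mapsto K-\tfrac12,\qquad X\mapsto X+\tfrac12r^2(1-au)=X+\tfrac12r^2\delta+O(1).$$
By (4), after such a step we may change $\delta$ to any value allowed by (6), provided we also decrease $X$ by $2r^2$.

Divide the $T$ levels into rounds $i=0,\dots,r-1$ of $r^2$ levels each. We change $\delta$ only between rounds. Let $K_i,X_i,\delta_i$ be the values at the start of round $i$, and let $K_r,X_r$ be the final values. Put
$$q_i=\frac{r^2}2\Big(i-\frac{r-1}2\Big).$$
For constants $C_1,C_2$ to be chosen, take
$$K_i=n-C_2r^2-q_i,\qquad X_0=r^4,\qquad \delta_i=\frac{q_i+C_1r^2}{X_i}.$$

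As long as (6) holds, $X_{i+1}=X_i+r^4\delta_i/2+O(r^2)$. Hence
$$X_{i+1}^2=X_i^2+r^4q_i+C_1r^6+O(r^6),$$
with an absolute implied constant. Fix $C_1$ larger than this constant.

We have $|q_i|\le r^3/4$. The partial sums of $q_0,\dots,q_{r-1}$ lie in $[-r^4/16,0]$, and their total is zero. For large $r$, induction now gives $0.9r^4\le X_i\le1.1r^4$, the bounds (6) at every level, and $X_r\ge X_0$.

Within round $i$ we have $X=X_i+O(r^3)$. So (7) is at most $K_i+q_i+O(r^2)$, which is at most $n$ when $C_2$ is large enough.

Finally, (4) gives
$$f_0(x)\le\max\{K_0+2-x,\ K_0+2+r^2-ax,\ 0\},$$
$$f_T(x)\ge\max\{K_r-x,\ K_r+r^2-ax,\ 0\}.$$
We can therefore take $\gamma=K_r/(K_0+2)$. The numerator and denominator differ by $T/2+2$, and their average is $n+O(r^2)$. Thus
$$\frac1T\ln\frac1\gamma=\frac1{2n}+O\Big(\frac1{nT}+\frac{r^2}{n^2}+\frac{T^2}{n^3}\Big)=\frac1{2n}+O(n^{-8/5}).\qquad∎$$

Taking $n=m-1$ and applying Proposition 2 proves the following.

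**Theorem 2.** *There is an absolute constant $c_1$ such that, for all sufficiently large $m$,*
$$\log P_N^{-1}=\Omega\Big(\big(2-\tfrac1m-c_1m^{-8/5}\big)^k\Big).$$
*This bound is achieved by deterministic rules that depend only on the level.*

### B. Upper bound on $\log P_N^{-1}$

We show that Proposition 3 cannot stay close to equality for $T=\lceil n^{3/5}\rceil$ consecutive levels. The argument is by contradiction. Propositions 6–9 are proved under the following assumption, which Proposition 10 refutes.

**(A)** Along a sequence of odd $n\to\infty$, there are $n$-trees of height $T$ whose leaf areas are at most $n^2/2$ and whose root area is $\rho^T(n^2/2-o(n))$.

In this argument and in the appendices, implied constants are absolute. All $o(\cdot)$ terms are uniform in the level and the position. Note that $\rho^T\to1$.

*Proposition 6:* After passing to a subsequence and rescaling the axes without changing areas, there is a root-to-leaf path with profiles $f_T,\dots,f_0$ and slacks $\Sigma_T,\dots,\Sigma_1$ such that
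$$
\sum_t\Sigma_t=o(n),\qquad |f_t|=\rho^t\big(n^2/2-o(n)\big),\qquad f_t(x)\ge n-x-o(n). \tag{8}
$$

*Proof:* We first show that the root profile is nearly a triangle. Let $(f,g,h)$ be the triple at the root. By (A) and Proposition 3, its slack is $o(n)$.

Moving the cut continuously along the graph of $F$, including its vertical segments, we find a cut with $A_1=A_2$. Rescale all profiles, preserving areas, so that this cut has $x=n/2$. For the moment, measure both axes in units of $n/2$. Then
$$x=1,\qquad|F|\to2,\qquad|F|-|h|\to0 .$$

By Helly's selection theorem, we may assume that $F$ and $h$ converge pointwise on $(0,\infty)$. Their monotone limits $F_\infty$ and $h_\infty$ agree at every continuity point of $F_\infty$. Symmetrizing (1) gives
$$2h_\infty\Big(\frac{p+q}2\Big)\le F_\infty(p)+F_\infty(q).$$
This excludes a jump of $F_\infty$, as one sees by taking the midpoint just to its left and $q$ just to its right. So $F_\infty=h_\infty$ is continuous and convex.

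Let $A$ be the limit of $A_1=A_2$, and let $y=F_\infty(1)$. Then $2A+y=2$, and (3) gives $2A\le y$. In particular, $y\ge1$.

Let $-b$ be the slope of a supporting line of $F_\infty$ at $1$. Integrability forces $b>0$. By Fatou's lemma, $A\ge b/2$ and $A\ge y^2/(2b)$, so $2A\ge y$. Hence $y=b=1$, and $h_\infty(x)\ge2-x$.

Return to the original units and define $\ell(f)=\min_x(x+f(x))$. By monotonicity, we have shown that $\ell(h)\ge n-o(n)$.

To a node of height $t$ with profile $f$, assign the number
$$B=\big(n^2/2-\rho^{-t}|f|\big)+\big(n-\ell(f)\big).$$
Both terms are nonnegative, by Proposition 3 and the inequality $\ell(f)^2/2\le|f|$. By (1), the value of $\ell$ at a parent is at most its average over the children. So a parent with slack $\Sigma$ satisfies
$$B\ge\Sigma+\tfrac12(B'+B'').$$
At the root, $B=o(n)$. Moving always to a child with the smaller value of $B$ gives (8). ∎

The conclusions (8) are invariant under transposition. Everything proved from them about widths therefore also holds for drops.

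At level $t\ge1$, write $h=f_t$ and $f=f_{t-1}$, and let $g$ be the profile of the other child. Cut this triple at a minimizer $x^*$ of $F(x)+x/2$, with $y^*=F(x^*)$. The profile $h^*=(h-y^*)_+$ has widths $u_j^*=u_j\mathbf 1\{y_j>y^*\}$. Put
$$w_t=\sum_ju_j^*,\qquad \bar u_t=\frac{w_t}n,\qquad V=\sum_{j=1}^n(u_j^*-\bar u_t)^2 .$$
Since $h\le F$, we have $w_t\le x^*$.

*Proposition 7:* Let $s=1+\Sigma_t$. Then $\bar u_t=1+o(1)$ and $|h|-|h^*|=O(ns)$. Each of $y^*$, $x^*-w_t$, $V$, and the slack of the upper triple is $O(s)$.

*Proof:* We have $F(x)\ge n-x-o(n)$ and $|F|\le n^2/2$, so monotonicity gives $F(n)=o(n)$. Consequently,
$$y^*+x^*/2\le n/2+o(n),\qquad y^*+x^*\ge n-o(n).$$
Thus $x^*=n+o(n)$ and $y^*=o(n)$. It follows that $w_t=n+o(n)$ and $A_1=n^2/2-o(n^2)$.

The graph of $F$ lies above the line of slope $-1/2$ through the cut, so $A_2\ge(y^*)^2$. Now (3) gives
$$(\sqrt2-1-o(1))\,n\sqrt{A_2}=O(ns).$$
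Hence $y^*\le\sqrt{A_2}=O(s)$ and $|h|-|h^*|\le A_2+x^*y^*=O(ns)$. By Proposition 4, the upper triple has slack $O(s)$.

Apply (2) to the upper triple. Since $(F(z)-y^*)_+\ge(x^*-z)_+/2$, its last term gives
$$\mathbb E(x^*-W)_+^2=O(s).$$
Here $\mathbb EW=w_t+\bar u_t$, so Jensen's inequality gives $x^*-w_t=O(s)$.

Put $Z=w_t-W=-\sum_i\epsilon_iu_i^*$. Then $\mathbb EZ_+^2=O(s)$ and $\operatorname{Var}Z=(1+1/n)V$. Choose $J$ uniformly among the positive signs, and write $Z=Z'-u_J^*$. The index $J$ is uniform on $\{1,\dots,n\}$, and $Z'$ is symmetric given $J$. Therefore
$$V\le\mathbb EZ^2=2\mathbb E(Z'_+)^2+\mathbb E(u_J^*)^2\le4\mathbb EZ_+^2+5\big(\bar u_t^2+V/n\big).$$
This gives $V=O(s)$. ∎

Transposition defines $v_j^*\in\{v_j,0\}$ and $\bar v_t$ with the corresponding properties.

Call a step *regular* if its width and its drop both lie in $[0.999,1.001]$. By Proposition 7 and its transpose, all but $O(1+\Sigma_t)$ of the $n$ steps of $f_t$ are regular and contained in $[0,w_t]$. The irregular steps in $[0,w_t]$ have total width $O(1+\Sigma_t)$. Hence
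$$
f_t(z)\ge\tfrac12(w_t-z)-O(1+\Sigma_t),\qquad f_t(w_t)=O(1+\Sigma_t). \tag{9}
$$

For $t\ge2$, put $s_t=1+\Sigma_t+\Sigma_{t-1}$. Then $\sum_ts_t=o(n)$, and
$$
|w_t-w_{t-1}|=O(s_t). \tag{10}
$$
To see (10), note that $f(x^*)$ and $g(x^*)$ are at most $2y^*=O(s_t)$. Applying (9) to $f$ gives $w_{t-1}\le x^*+O(s_t)$. By (1), $h((w_{t-1}+x^*)/2)=O(s_t)$, so applying (9) to $h$ gives $w_{t-1}+x^*\ge2w_t-O(s_t)$. Finally, $x^*=w_t+O(s_t)$.

We now examine the profiles on a local scale. Put
$$d_t(x)=\min\{x,w_t-x\},\qquad L_t(x)=\sqrt{d_t(x)},\qquad D_t=\sqrt{ns_t}.$$
Then $D_t\ge\sqrt n$, $s_t=o(D_t)$, and $D_t=o(n)$.

*Proposition 8:* Let $t\ge2$. For each regular step $j$ of $f_t$ with $d_t(x_j)\ge D_t/2$, define
$$e_j=\frac1{L_t(x_j)}\int_{|z-x_j|\le200L_t(x_j)}\Delta_j(z)\,dz .$$
Then $\sum_je_j=O(s_t)$.

The proof is in Appendix A.

We collect the defects at level $t$ in a measure $\nu_t$, the sum of the following:

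- a mass $e_j$ at $x_j$, for each $j$ in Proposition 8;
- for $t'\in\{t-1,t\}$ and each irregular step of $f_{t'}$ in $[0,w_{t'}]$, Lebesgue measure on the step and a unit mass at its right end.

The total mass of $\nu_t$ is $O(s_t)$. With $L=L_t(x)$, put
$$\sigma_t(x)=\frac1L\,\nu_t\big([x-20L,x+20L]\big).$$
Call $x$ *quiet at level $t$* if $d_t(x)\ge D_t$ and $\sigma_t(x)\le\sigma_0$, where $\sigma_0$ is a small absolute constant.

Near a quiet point, the steps have a well-defined spacing. The factor $1/L$ in part (ii) below shows that this spacing passes very accurately from one level to the next.

*Proposition 9:* To each point $x$ that is quiet at level $t$, one can assign a number $\omega_t(x)\in[0.99,1.01]$ with the following properties, where $L=L_t(x)$.

(i) Summing over the regular steps of $f_t$ with $|x_j-x|\le4L$,
$$\sum_j|u_j-\omega_t(x)|=O(\sigma_t(x)L).$$

(ii) If $t\ge3$, $x'$ is quiet at level $t-1$, and $|x-x'|\le L$, then
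$$|\omega_t(x)-\omega_{t-1}(x')|=O\Big(\frac{\sigma_t(x)+\sigma_{t-1}(x')}{L}\Big).$$

The proof is in Appendix B.

*Proposition 10:* There is an absolute constant $c>0$ such that the following holds for all sufficiently large odd $n$. In every $n$-tree of height $T=\lceil n^{3/5}\rceil$, the root area is at most $(1-c/n)\rho^T$ times the largest leaf area.

*Proof:* If the statement fails, then (A) holds after rescaling. Since $\sum_ts_t=o(n)$, there are levels $t_1\in[3,T/3]$ and $t_2\in[2T/3,T]$ at which
$$s:=s_t+s_{t-1}=o(n^{2/5}).$$

*The spacing determines the area at these two levels.* Let $t\in\{t_1,t_2\}$ and $x\in[n/3,2n/3]$. Every point $z$ with $d_t(z)\ge n^{4/5}$ has $L_t(z)\ge n^{2/5}$. By (10) and the choice of $t$, it is quiet at levels $t$ and $t-1$.

Start at $x$ and move in each direction by steps $z\mapsto z\pm L_t(z)$, for as long as $d_t\ge n^{4/5}$. The windows of radius $21L_t(z)$ around the visited points have bounded overlap, because $L_t$ changes by a factor $1+o(1)$ across each window.

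For consecutive points $z,z'$, use Proposition 9(ii) to compare both $\omega_t(z)$ and $\omega_t(z')$ with $\omega_{t-1}(z')$. Summing these comparisons, every visited point satisfies
$$|\omega_t(z)-\omega_t(x)|=O(sn^{-4/5})=o(n^{-2/5}).$$

Let $J=\{j:d_t(x_j)\ge n^{4/5}\}$. Proposition 9(i) and the bounds on irregular steps give
$$\sum_{j\in J}|u_j^*-\omega_t(x)|=o(n^{3/5}).$$
Only $O(n^{4/5})$ indices lie outside $J$. By the Cauchy–Schwarz inequality and Proposition 7,
$$\sum_{j\notin J}|u_j^*-\bar u_t|=O\big(\sqrt{n^{4/5}s}\,\big)=o(n^{3/5}).$$
Since $\sum_j(u_j^*-\bar u_t)=0$, these two bounds imply
$$
\omega_t(x)=\bar u_t+o(n^{-2/5}),\qquad\sum_{j=1}^n|u_j^*-\bar u_t|=o(n^{3/5}). \tag{11}
$$

The region under $f_t$ is a union of rectangles of areas $u_iv_j$, $i\le j$. A rectangle of positive area with $u_i^*v_j^*=0$ lies in one of the two strips removed by Proposition 7 and its transpose. These strips have area $O(ns)$. So (11) and its transpose give
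$$
|f_t|=\sum_{i\le j}u_i^*v_j^*+O(ns)=\tfrac12n^2\bar u_t\bar v_t+o(n^{8/5}). \tag{12}
$$

*The spacing hardly changes between the two levels.* For every $t\ge2$,
$$\int_{n/3}^{2n/3}\sigma_t(x)\,dx=O(s_t).$$
Hence some $x\in[n/3,2n/3]$ has $\sum_t\sigma_t(x)=o(1)$. This point is quiet at every level $t\ge2$, and $L_t(x)=\Theta(\sqrt n)$. Summing Proposition 9(ii) over the levels gives
$$\omega_{t_2}(x)-\omega_{t_1}(x)=o(n^{-1/2}).$$
By (11), $\bar u_{t_2}-\bar u_{t_1}=o(n^{-2/5})$. By transposition, the same holds for $\bar v$. Now (12) gives
$$|f_{t_2}|/|f_{t_1}|=1+o(n^{-2/5}).$$
On the other hand, (8) gives
$$|f_{t_2}|/|f_{t_1}|\le\rho^{T/3}\big(1+o(1/n)\big)=1-\big(\tfrac13+o(1)\big)n^{-2/5}.$$
This is a contradiction. ∎

**Theorem 3.** *There is an absolute constant $c_2>0$ such that, for all sufficiently large $m$,*
$$\log P_N^{-1}=O\Big(\big(2-\tfrac1m-c_2m^{-8/5}\big)^k\Big).$$

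*Proof:* Let $n$ be the odd member of $\{m-1,m\}$. By Proposition 10, Proposition 1 applies with $T=\lceil n^{3/5}\rceil$ and $\theta=(1-c/n)\rho^T$. For large $m$ and a suitable $c_2>0$,
$$2\theta^{1/(2T)}\le2\Big(1-\frac1{2(n+1)}\Big)\Big(1-\frac c{2nT}\Big)\le2-\frac1m-c_2m^{-8/5}.\qquad∎$$

## V. Asymptotic Rates

A growth factor $\lambda$ per level corresponds to the power $N^{\log\lambda}$. Taking logarithms in Theorems 2 and 3 gives the decay exponent.

*Corollary 1:* There are absolute constants $C>c>0$ such that, for all sufficiently large $m$ and all sensors satisfying the assumptions of Section II, the lower and upper limits of
$$\frac{\log\log P_N^{-1}}{\log N}$$
as $N\to\infty$ both lie in the interval
$$\Big[\,1-\frac1{2m\ln2}-Cm^{-8/5},\ \ 1-\frac1{2m\ln2}-cm^{-8/5}\,\Big].$$

The same bounds determine how many sensors are needed. Let $N(\varepsilon)$ be the smallest $N$ with $P_N\le\varepsilon$. For large $m$, every limit point of $\log N(\varepsilon)/\log\log\varepsilon^{-1}$ as $\varepsilon\to0$ equals
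$$1+\frac1{2m\ln2}+\Theta(m^{-8/5}).$$
For binary messages with likelihood-ratio fusion, the corresponding value is $2$ [6]. Fixed positive priors change the Bayes error probability only by a constant factor, so they give the same rates.

## VI. Conclusion

For balanced binary relay trees with a sufficiently large alphabet and arbitrary fusion rules, the optimal growth factor of $\log P_N^{-1}$ per level is $2-1/m-\Theta(m^{-8/5})$. The term $1/m$ comes from an exact identity for one fusion. The term of order $m^{-8/5}$ is the cost of changing the spacing of the quantizer over many levels.

We have not determined the coefficient of $m^{-8/5}$, and the converse gives no explicit threshold for $m$. It would also be interesting to know the second-order term for trees of larger degree and for unbalanced trees.

## Appendix A: Proof of Proposition 8

Write $s=s_t$, and work with the upper triple of Proposition 7. Let $j$ be as in the statement, and put $d=d_t(x_j)$. The bounds on irregular steps give $\min\{j,n-j\}=\Theta(d)$.

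If $|z-x_j|\le200\sqrt d$, then both $z$ and $2x_j-z$ lie in $(0,w_t)$. There the cut only subtracts constants, so it does not change $\Delta_j(z)$.

Let $l$ be the first regular step. Then $l=O(s)$, so $l+1<j$. Move the jump of $h^*$ at $x_l$ to $x_l-\zeta$, where $\zeta$ is independent and uniform on $[0,1/2]$. This lowers $h^*$ and adds at most $1$ to the slack. Averaging (2) over $\zeta$ gives $\sum_j\mathbb E\Delta_j(X_j)=O(s)$ over the indices in the statement, where now
$$X_j-x_j=\sum_{i<j}\epsilon_iu_i+(\epsilon_{l+1}-\epsilon_l)\zeta+u_j\xi .$$
It suffices to show that $X_j$ has density $\Omega(d^{-1/2})$ within distance $200\sqrt d$ of $x_j$.

Let $\mathcal E$ be the event $(\epsilon_l,\epsilon_{l+1})=(-1,1)$. The variable $2\zeta+u_j\xi$ has density at least $1/9$ on $[-u_j+1/4,\,u_j+3/4]$, an interval longer than $2.4$. It is therefore enough to prove
$$
\mathbb P\Big(\mathcal E,\ \sum_{i<j}\epsilon_iu_i\in I\Big)=\Omega(d^{-1/2}) \tag{13}
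$$
for every interval $I\subset[-201\sqrt d,201\sqrt d]$ of length $2.4$.

Generate the signs $(\epsilon_i)_{i\ne j}$ as follows. Choose a uniform perfect matching of these indices. Then give the two members of each pair opposite signs, using independent fair coins.

Call a pair *free* if it joins a regular index $i<j$, other than $l$ and $l+1$, to an index larger than $j$. The number $M$ of free pairs is always $O(d)$, and
$$\mathbb EM=\frac{(j-O(s))(n-j)}{n-2}=\Omega(d).$$
So $M=\Theta(d)$ with probability bounded away from zero. Fix such a matching.

Split the sum in (13) as $Z_0+Z_1$, where $Z_1$ comes from the free pairs. Any other pair contributes $0$, or $\pm(u_i-u_{i'})$, or $\pm u_i$ for one of $O(s)$ indices $i$. By Proposition 7, $\mathbb EZ_0^2=O(s)=o(d)$. Hence, with probability at least $1/5$, the event $\mathcal E$ occurs and $|Z_0|\le\sqrt d$. Condition on such an outcome. This does not affect $Z_1$.

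We finish with a chain argument, in the spirit of Erdős's treatment of the Littlewood–Offord problem [12]. Start with all $M$ signs in $Z_1$ negative, and flip them in a uniformly random order. Let $Y_i$ be the sum after $i$ flips. Then
$$\mathbb P(Z_1\in I-Z_0)=\sum_i2^{-M}\binom Mi\,\mathbb P(Y_i\in I-Z_0).$$
Each increment of $Y_i$ is at most $2.002$. The mean of $Y_i$ is $2i-M$ times the average of the $M$ widths, and its variance is at most $M$.

By Chebyshev's inequality, for a large absolute constant $C$, the chain crosses $I-Z_0$ within the range $|i-M/2|\le C\sqrt M$ with probability at least $1/2$. Its increments are shorter than the interval, so it then visits the interval. Every binomial weight in this range is $\Omega(M^{-1/2})$. This proves (13). ∎

## Appendix B: Proof of Proposition 9

Write $L=L_t(x)$ and $\sigma=\sigma_t(x)$. The implied constants below do not depend on $\sigma_0$, which we take sufficiently small. We measure how far a shift $q$ is from being a period of $f=f_{t-1}$ by
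$$\Psi_R(q)=\inf_{b\in\mathbb R}\frac1L\int_{x-RL}^{x+RL}\min\{1,\ |f(z+q)-f(z)-b|\}\,dz .$$
The triangle inequality gives
$$
\Psi_1\Big(\sum_iq_i\Big)\le\sum_i\Psi_{100}(q_i)\qquad\text{if }\sum_i|q_i|\le99L. \tag{14}
$$

*1) Approximate periods move jumps close to jumps.* Let $\mathcal J$ be the set of jumps of $f$. Call $a\in\mathcal J$ *clean* if $|a-x|\le L-1$ and all steps meeting $[a-50,a+50]$ are regular. Since $\sigma\le\sigma_0$, there are at least $L$ clean jumps.

For a clean jump $a$, put $r_a=\min\{\operatorname{dist}(a+q,\mathcal J),1/4\}$. On $(a-r_a,a+r_a)$, the function $f(\cdot+q)$ is constant, while $f$ drops by at least $0.999$. For every $b$, the integrand in $\Psi_1(q)$ is thus at least $0.49$ on one half of this interval. Hence
$$
\sum_{a\text{ clean}}r_a\le3L\,\Psi_1(q). \tag{15}
$$

Suppose $|q|\le30$ and $\Psi_1(q)\le0.01$. By (15), some clean $a$ and some $a'\in\mathcal J$ satisfy $|a+q-a'|\le3\Psi_1(q)$. All steps between $a$ and $a'$ are regular. Therefore
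$$
\operatorname{dist}(q,\mathbb Z)\le0.07,\qquad\text{and}\qquad |q|\le3\Psi_1(q)\ \text{ if }|q|\le\tfrac12. \tag{16}
$$

*2) The jumps of $h=f_t$ supply approximate periods.* Consider the regular steps of $h$ with $|x_j-x|\le10L$. A *difference* is a number $q=2x_j-2x_{j'}$ formed from two such steps, with $|q|\le15L$. The child $g$ cancels in the identity
$$\Delta_j(z+q)-\Delta_{j'}(z)=f(z+q)-f(z)-2(y_j-y_{j'}).$$
Consequently,
$$
\Psi_{100}(q)\le2(e_j+e_{j'}). \tag{17}
$$

Call such a step *good* if $e_j\le10\sigma$, and call a difference good if both its steps are good. At most $L/10$ of these regular steps fail to be good. So the good steps cover $[x-10L,x+10L]$, apart from a set of length at most $L/2$.

This has two consequences. First, every number in $[0,14L]$ is within $3$ of a good difference. Second, there are two consecutive good steps, so some good difference equals $2\omega_0$ with $|\omega_0-1|\le0.001$.

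Let $q$ be a sum of at most three differences $q_i$, with $|q|\le30$. We claim that
$$
\operatorname{dist}(q,\omega_0\mathbb Z)=O(\eta),\qquad\text{where }\eta=\sigma+\sum_i\Psi_{100}(q_i). \tag{18}
$$
We may assume that $\eta$ is small. By (14) and (16), $q$ is within $0.07$ of an integer $l$ with $|l|\le30$. Then $|2q-2l\omega_0|\le1/2$, and (14) gives $\Psi_1(2q-2l\omega_0)=O(\eta)$. The second part of (16) proves (18).

*3) The approximate periods lie near an arithmetic progression.* Let $I=\lceil13L\rceil$. We construct numbers
$$R_i=Q_i+l_i\omega_0,\qquad0\le i\le I,$$
where $Q_i$ is a good difference and $l_i$ is an integer with $|l_i|\le5$. Start with $Q_0=l_0=0$.

Given $R_i$, choose a good difference $Q_{i+1}$ within $3$ of it. By (18) applied to $Q_{i+1}-Q_i$, we can choose $l_{i+1}$ so that
$$R_{i+1}=R_i+\omega_0+O(\sigma).$$
Then $|l_{i+1}|\le5$, and all $R_i$ stay in $[0,14L]$.

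For $i+i'\le I$, consider $R_{i+i'}-R_i-R_{i'}$. It vanishes when $i'=0$, and it changes by $O(\sigma)$ when $i'$ increases by one. By (18), whenever its absolute value is at most $1/2$, that value is at most $C\sigma$, for an absolute constant $C$. Induction on $i'$ gives
$$|R_{i+i'}-R_i-R_{i'}|\le C\sigma .$$

We now use the doubling argument for approximately additive functions, which goes back to Hyers [11]. Put $\omega=R_I/I$, $E_i=R_i-i\omega$, and $E=\max_i|E_i|$. Since $|E_i+E_{I-i}|\le C\sigma$, some $i\le I/2$ has $|E_i|\ge E-C\sigma$. Then $E\ge|E_{2i}|\ge2E-3C\sigma$, so $E\le3C\sigma$. Together with (14), this gives
$$
R_i=i\omega+O(\sigma),\qquad\omega=\omega_0+O(\sigma),\qquad\Psi_1(2R_i)=O(\sigma). \tag{19}
$$
Define $\omega_t(x)=\omega$.

*4) Proof of (i).* Fix a good step $j_0$ with $|x_{j_0}-x|\le L$. For a regular step with $|x_j-x|\le5L$, the difference $q=|2x_j-2x_{j_0}|$ is within $1$ of some $R_i$. Apply (18) to $q-Q_i$, and use (17) and (19). This gives $\operatorname{dist}(q,\omega\mathbb Z)=O(\sigma+e_j)$.

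At most $\sigma L$ irregular steps end in this range. Hence
$$
\sum_{|x_j-x|\le5L}\operatorname{dist}(2x_j-2x_{j_0},\ \omega\mathbb Z)=O(\sigma L). \tag{20}
$$
For a regular step, the multiple of $\omega$ nearest to $2u_j=2x_j-2x_{j-1}$ is $2\omega$. So (20) implies (i).

*5) Proof of (ii).* Put $\omega'=\omega_{t-1}(x')$ and $\eta=\sigma+\sigma_{t-1}(x')$. By (10), $L_{t-1}(x')=(1+o(1))L$.

Fix $0\le i\le L$ and let $q=2R_i$. By (15) and (19), at least $L/2$ clean jumps $a$ have a jump $a'$ within $1/4$ of $a+q$, and
$$\sum_a|a+q-a'|=O(\sigma L).$$
The map $a\mapsto a'$ is injective. All these jumps lie within $5L_{t-1}(x')$ of $x'$.

Now apply (20) at level $t-1$, where it concerns the jumps of $f$. It gives
$$\sum_a\operatorname{dist}(2a'-2a,\ \omega'\mathbb Z)=O(\eta L).$$
Hence $\operatorname{dist}(4R_i,\omega'\mathbb Z)=O(\eta)$. By (19),
$$\operatorname{dist}\big(4i(\omega-\omega'),\ \omega'\mathbb Z\big)=O(\eta),\qquad0\le i\le L .$$

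For small $\sigma_0$, this distance is less than $0.1$. The numbers $4i(\omega-\omega')$ start at zero and move by at most $0.08$ at a time, so their nearest multiple of $\omega'$ remains zero. Taking $i=\lfloor L\rfloor$ gives $|\omega-\omega'|=O(\eta/L)$. ∎
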